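# Constrained Autoregressive Ranking: Measuring the Gap to Cross Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Rozonoyer et al. (2026) show that an autoregressive ranker (ARR) of constant hidden dimension can produce every ranking of a corpus, provided that the network computing its hidden vector has infinite capacity. We ask how much work this network has to do. We give the ARR black-box access to a cross encoder (CE) that assigns each of $N$ documents one of $K$ relevance grades, and we count the calls made along a single document identifier (docID). The ARR must put all its probability on valid docIDs, one per document. It may use any distribution that agrees with the CE's order.

For $K\ge3$ and failure probability $\delta\le1/2$ with $N/\delta\ge K^{32}$, we prove that the optimal number of calls, over all docID designs, is $\Theta(\min\{N,K^2\ln(N/\delta)\})$. If the docIDs are prescribed strings of $\log_2N$ bits, the optimum is larger by a factor $\Theta(\log^2N)$, provided that $K\ge60$, $\delta\le1/N$ and $K^2\ln(1/\delta)\le N^{1/10}$. Producing every total order takes $\Theta(N)$ calls. When no failures are allowed, two grades take $\log_2N+O(1)$ calls and three grades already take $\Theta(N)$.

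## 1 Introduction

A **Cross Encoder (CE)** scores a document by reading it together with the query. An **Autoregressive Ranker (ARR)** scores a document by the probability of generating its docID. Rozonoyer et al. (2026) prove that an ARR of constant hidden dimension can express all orderings of a corpus, whereas a dual encoder needs dimension linear in the corpus size. Their experiments also find ARRs comparable to CEs.

Their theorem lets the hidden vector be an arbitrary function of the context. A natural improvement would replace this infinite capacity by that of a CE, so that any ranking a CE computes cheaply would also be cheap for an ARR. The obstacle is normalization. Under constrained decoding, the first token commits a total mass to a large set of documents, most of which the model has not examined. The prefix-tree marginalization in their SToICaL loss finds this mass by summing over the whole set. A ranker, however, needs only the right order. It may space the probabilities as it likes, and differently for each query.

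We determine how much this freedom saves. The *cost* of an ARR is the number of CE evaluations it makes along one docID, when it normalizes over valid docIDs.

- **We find the optimal cost over all docID designs.** With $N$ documents, $K\ge3$ grades and failure probability $\delta\le1/2$, it is $\Theta(\min\{N,K^2\ln(N/\delta)\})$ whenever $N/\delta\ge K^{32}$. The lower bound allows any vocabulary, docID length, hidden dimension and precision. The upper bound uses random docIDs and hidden dimension one. The complete ranking task of Rozonoyer et al. costs $\Theta(N)$.

- **We find the cost of prescribing the docIDs.** On a given complete binary prefix tree, the optimum is $\Theta(K^2\log^2N\,\ln(1/\delta))$ for $K\ge60$, $\delta\le1/N$ and $K^2\ln(1/\delta)\le N^{1/10}$. The construction also turns any CE circuit of size $S$ into an ARR circuit of size $\mathrm{poly}(S,K)$ that preserves its order on every query.

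## 2 Related Work

**Capacity of Rankers.** Besides Rozonoyer et al. (2026), Wang et al. (2026) and Bangachev et al. (2026) study the embedding dimension needed for retrieval. Hou et al. (2026) derive limits on autoregressive recommenders from an assumption that nearby leaves of the prefix tree have correlated probabilities. *Our lower bounds restrict neither the dimension nor these correlations.*

**Local Normalization.** The closest earlier work is by Lin et al. (2021). Assuming $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, they exhibit efficiently computable weighted languages whose distribution, support or ranking no compact autoregressive model can match. The qualitative obstacle is thus theirs. Wu et al. (2025) bound the distributional error caused by constrained decoding in generative retrieval. *We give unconditional matching bounds on the black-box cost of preserving order. We also show that, for fixed-length docIDs, the computational obstacle disappears when there are polynomially many grades.*

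**Sampling.** Estimating a mean of grades to constant accuracy takes on the order of $K^2\ln(1/\delta)$ samples from a large population (Canetti et al., 1995). This explains the shape of our bounds. It does not prove them, because an ARR may transform the grades by an unknown, data-dependent monotone map. Our proofs use averaging over inputs (Yao, 1977), ballot counting and standard changes of measure. The accumulation of errors along a tree in Section 4.2 resembles that in private continual counting (Dwork et al., 2010).

## 3 The Cost of Ranking

Let $\mathcal D$ be a corpus of $N\ge2$ documents. For a fixed query, a CE is a function $f:\mathcal D\to[K]=\{1,\dots,K\}$, with larger grades meaning greater relevance.

**Definition 3.1 (Constrained ARR).** A *docID design* identifies $\mathcal D$ with the leaves of a finite prefix tree. An ARR reads a docID from left to right. At each proper prefix it may make adaptive calls to $f$, on any documents, and it remembers the answers obtained at earlier prefixes. It then outputs a probability distribution over the children of the current prefix. The product of these probabilities down to a node $v$ is $P(v)$. The ARR has *cost* $T$, a positive integer, if it never makes more than $T$ calls along one docID. All other computation is free.

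The ARR may use a random seed, independent of $f$ and shared by all docIDs. The design is *free* if it may depend on the seed, and *prescribed* if it is fixed.

**Definition 3.2 (Correctness).** An ARR is *correct on $f$* if $f(d)>f(d')$ implies $P(d)>P(d')$ for all $d,d'$. It has *failure probability* $\delta$ if, for every $f$, it is correct on $f$ with probability at least $1-\delta$.

For a finite query set $\mathcal Q$, taking $\delta<1/|\mathcal Q|$ gives one seed that is correct on all queries. Small $\delta$ is therefore the relevant regime for solving a whole ranking task.

Write $P(X)=\sum_{d\in X}P(d)$. By normalization, $P(v)$ is the total mass of the leaves below $v$. Order the leaves from left to right as $d_1,\dots,d_N$.

**Lemma 3.1 (One DocID Reveals a Cumulative Mass).** *The run on $d_i$ determines $P(\{d_1,\dots,d_i\})$.*

*Proof.* This set consists of $d_i$ and the subtrees that branch to the left of its path. The run determines $P(v)$ for every child $v$ of every node on the path. ∎

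For two equally large collections of grades, write $A\succ B$ if they can be matched so that each grade in $A$ strictly exceeds its partner in $B$. If the grades on document sets $X,Y$ satisfy $X\succ Y$, a correct ARR has $P(X)>P(Y)$. This holds however the ARR spaces its probabilities.

### 3.1 Complete Rankings

In the complete ranking task every ordering of $\mathcal D$ occurs. We let the CE return exact ranks.

**Proposition 3.1 (Complete Ranking Has Linear Cost).** *Fix any docID design. An ARR that is correct with probability at least $2/3$ on each bijection $f:\mathcal D\to[N]$ has cost at least $\lfloor N/2\rfloor/12$.*

*Proof.* Let $s=\lfloor N/2\rfloor$. Let $X$ be the first $s$ leaves and $Y$ the next $s$. Give $X$ the grades $2,4,\dots,2s$ and $Y$ the grades $1,3,\dots,2s-1$, in independent random orders. A leftover document gets grade $N$. Then $X\succ Y$.

Now swap the grades $1$ and $2s$. Matching $2i+1$ with $2i$, and $2s$ with $1$, shows that $Y\succ X$.

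By Lemma 3.1, $2T$ calls determine $P(X)$ and $P(Y)$. They hit a swapped document with probability at most $4T/s$. If they do not, the masses are the same on both inputs, and the ARR is incorrect on one of them. Hence $1-4T/s\le2/3$. ∎

An ARR that solves the complete task is correct on all orderings with a single design and seed, so the bound applies to it. **For complete ranking, reading all $N$ ranks, as prefix-tree marginalization does, is optimal up to a constant factor.**

### 3.2 Ranking via Freely Chosen DocIDs

The input above was arranged to fit the tree, which random docIDs prevent. Our first main result allows such designs. We read $N/0$ as $\infty$.

**Theorem 3.1 (Optimal Cost over All Designs).** *Let $K\ge3$, $0\le\delta\le1/2$ and $N/\delta\ge K^{32}$. The least cost of an ARR with free docIDs and failure probability $\delta$ is*
$$\Theta\big(\min\{N,\;K^2\ln(N/\delta)\}\big),$$
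*with absolute implied constants.*

The hypothesis covers every $3\le K\le N$ when $\delta\le N^{-31}$. It covers constant $\delta$ when $K\le N^{1/32}$.

The upper bound is in Section 4.1 and the lower bound in Appendix A.1. For the latter we draw the grades independently, so that all designs face the same distribution. The ARR must decide which of two blocks is heavier while half of each is unread. We show that, whichever it picks, the unread halves have a sufficient chance of making the other block dominate. That chance is controlled by the probability of a chain $A\succ B\succ C$ of three random samples. Such a chain needs three grades, and two grades do behave differently.

**Proposition 3.2 (Binary Relevance).** *For $K=2$ and $\delta=0$, the least cost over all designs is $\lceil\log_2N\rceil$ or $\lceil\log_2N\rceil+1$.*

The proof is in Section 4.3. For $K=3$ and $\delta=0$, Theorem 3.1 gives $\Theta(N)$.

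### 3.3 Ranking via Prescribed DocIDs

DocIDs are often built from document content before the ranker is trained. Relevance may then vary systematically at every level of the tree.

**Theorem 3.2 (Optimal Cost on a Given Binary Tree).** *Let $N=2^L$, and let the docIDs be prescribed by a bijection with $\{0,1\}^L$. Suppose that $K\ge60$, $0<\delta\le1/N$ and $K^2\ln(1/\delta)\le N^{1/10}$. The least cost of an ARR with failure probability $\delta$ is*
$$\Theta\big(K^2L^2\ln(1/\delta)\big),$$
*with absolute implied constants.*

These hypotheses imply those of Theorem 3.1. **In this range, prescribing the docIDs multiplies the cost by $\Theta(\log^2N)$.**

The upper bound is in Section 4.2 and the lower bound in Appendix A.2. Mass committed to a prefix cannot be taken back, so small errors accumulate. We hide a path along which the grades drift by $O(1/L)$ per token. The ARR has to anticipate this drift, which requires accuracy of order $1/L$.

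***Remark:*** *Normalization over valid docIDs is essential. It holds when decoding renormalizes over the prefix tree, and when every token sequence of the given length is a docID. If mass may be lost to invalid strings, one call suffices: generate a uniform docID, then emit a final valid token with probability $f(d)/(K+1)$. Also, as in the capacity theory of Rozonoyer et al., correctness concerns the scores. We make no claim that beam search finds the top documents in our constructions.*

## 4 Order-Preserving Constructions

All three constructions use binary tokens and strictly positive conditional probabilities. Hidden dimension one, with token embeddings $0$ and $1$, therefore suffices. We specify additive node masses $P(v)$, and the ARR outputs $P(v)/P(u)$ for each child $v$ of $u$. Let $N_v$ be the number of leaves below $v$, and $\bar f$ the mean grade of the corpus.

### 4.1 Centering Random Blocks

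Let $s=\lceil2K^2\ln(2N/\delta)\rceil$. Shuffle the corpus and cut it into blocks with sizes in $[s,2s)$. If $s>N$ or $\delta=0$, use one block. Choose a binary tree in which each block is a subtree. For $d$ in a block $B$ with mean grade $\bar f_B$, set
$$P(d)=\frac1N\Big(1+\frac{f(d)-\bar f_B}{K}\Big).$$
These numbers are positive, and $P(B)=|B|/N$ for every $f$. The ARR thus makes no calls until it enters a block, and then reads that block. Its cost is at most $\min\{N,2s\}$.

With one block the ARR is always correct. Otherwise, Hoeffding's (1963) inequality for sampling without replacement gives
$$\Pr\big[|\bar f_B-\bar f|\ge\tfrac12\big]\le2e^{-s/(2K^2)}\le\delta/N.$$
With probability at least $1-\delta$, any two block means then differ by less than one, and the ARR is correct. This proves the upper bound of Theorem 3.1.

### 4.2 Sampling a Prescribed Prefix Tree

Identify documents with strings in $\{0,1\}^L$, and let $s=\lceil4LK^2\ln(2N/\delta)\rceil$. For each depth $h\in[L]$ and bit $b$, the seed contains an independent list of $s$ independent uniform strings of length $L-h$. For a prefix $v$ of length $h$ ending in $b$, let $\hat f(v)$ be the average of $f(vr)$ over the strings $r$ in this list. Set $e(\text{root})=0$ and
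$$\Delta(u)=\frac{\hat f(u0)-\hat f(u1)}2,\qquad e(u0)=e(u)+\Delta(u),\qquad e(u1)=e(u)-\Delta(u),$$
$$P(v)=2^{-|v|}\Big(1+\frac{e(v)}{KL}\Big).$$
The masses are additive, and they are positive because $|e(v)|\le KL/2$. The cost is $2Ls$.

Fix a leaf $d$. Each increment along its path has expectation equal to the child's mean grade minus the parent's. These differences telescope, so $\mathbb E\,e(d)=f(d)-\bar f$. Moreover, $e(d)$ is a sum of $2Ls$ independent terms, each with range at most $K/(2s)$. Hoeffding's inequality gives
$$\Pr\big[|e(d)-f(d)+\bar f|\ge\tfrac14\big]\le2e^{-s/(4LK^2)}\le\delta/N.$$
So, with probability at least $1-\delta$, every pair with $f(d)>f(d')$ has $e(d)-e(d')\ge1/2$, and hence
$$\ln\frac{P(d)}{P(d')}\ge\ln\Big(1+\frac1{3KL}\Big)\ge\frac1{4KL}.\tag{1}$$
This works for all $K$ and $0<\delta\le1/2$. For $\delta\le1/N$ it proves the upper bound of Theorem 3.2.

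### 4.3 Binary Relevance

*Proof of Proposition 3.2.* Take a full binary tree of depth $L=\lceil\log_2N\rceil$. Give a node the sign $+$ if its leftmost leaf has grade 2, and $-$ otherwise. Let $e(\text{root})=\pm1$ have the root's sign. Let $e(u1)=\pm|e(u)|/2$ have the sign of $u1$, and put $e(u0)=e(u)-e(u1)$.

By induction, $e(v)$ has the sign of $v$, and $|e(v)|\le(3/2)^L$. Take $P(v)$ proportional to $N_v+2^{-L}e(v)$. Leaves of grade 2 have weight above one, and leaves of grade 1 have weight in $(0,1)$. The cost is $L+1$.

For the lower bound, fix a seed that is correct on all $f$. Follow the child with the most leaves at each step, and let $b_1,b_2,\dots$ be the numbers of children along this path. Then $N\le\prod b_i\le2^{\sum(b_i-1)}$.

One run, on any input, fixes the masses of $1+\sum(b_i-1)$ disjoint sets: the final leaf and the side subtrees. Suppose two of them receive no calls. Give grade 1 to all of the set with the larger average mass, and grade 2 to all of the other. The run is unchanged and the ARR is incorrect. Hence $T\ge\sum(b_i-1)\ge\log_2N$. ∎

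## 5 Comparison with CEs of Bounded Size

A trained ARR may exploit the internal structure of the CE, so we also compare the two as circuits. Identify documents with their docIDs in $\{0,1\}^L$. A CE is a Boolean circuit of size $S$, counting inputs, that maps a query and a document to a grade written in binary. An ARR circuit maps a query and a prefix to a logit, written as a binary fraction. It *matches* the CE if it is correct on every query.

**Proposition 5.1 (Circuit Size).**

1. *Every CE is matched by an ARR circuit of size $\mathrm{poly}(S,K)$.*
2. *For each $\ell$ there is a CE of size $\mathrm{poly}(\ell)$, with $K=2^{\ell+1}+2$, such that the first logit of any matching ARR decides 3-SAT on $\ell$ variables.*
3. *Every CE is matched by an ARR circuit of size $\mathrm{poly}(S)$ if and only if $\mathsf{NP}\subseteq\mathsf{P/poly}$.*

The proof is in Appendix A.3. The negative direction of part 3 is a fixed-length counterpart of the result of Lin et al. (2021). Parts 1 and 2 show that the number of grades governs the difficulty. If 3-SAT needs circuits of size $2^{\Omega(\ell)}$, the dependence on $K$ in part 1 cannot be reduced to $K^{o(1)}$.

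## 6 Conclusion

Constant hidden dimension suffices for complete ranking, but a constrained ARR with black-box access to relevance must then examine a constant fraction of the corpus along a single docID. Coarse grades and a small failure probability allow far fewer calls. We determined how many, up to constant factors, for free and for prescribed binary docIDs in the ranges of Theorems 3.1 and 3.2. We have not optimized the constants or these ranges. In particular, the optimal cost with free docIDs remains open when $\delta$ is constant and $K$ is a large power of $N$.

## Appendix A: Proofs

### A.1 Proof of the Lower Bound in Theorem 3.1

**Lemma A.1 (Random Chains).** *For $K\ge3$ there is a distribution $\nu$ on $[K]$ such that, for every $t\ge1$, independent samples $A,B,C\sim\nu^t$ satisfy*
$$p_t:=\Pr[A\succ B\succ C]\ge(t+1)^{-6}e^{-6912\,t/K^2}.$$

*Proof.* For integers $a$, put $h(a)=\max\{0,\min\{a-1,K-a\}\}$, and let $Z=\sum_a h(a)^2$. The function $h$ has $K-2$ nonzero values, with sum at least $K(K-2)/4$. By Cauchy–Schwarz, $Z\ge K^2(K-2)/16\ge K^3/48$.

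For $j\in\{-1,0,1\}$, let $\rho_j(a)=h(a-j)^2/Z$. These are distributions on $[K]$. Let $\nu$ be their average, and put $H_a=\max_jh(a-j)$. Since $h$ is 1-Lipschitz, $|\rho_j(a)-\nu(a)|\le4H_a/Z$. Also $\nu(a)\ge H_a^2/(3Z)$. Therefore
$$\sum_{a\in[K]}\frac{\rho_j(a)^2}{\nu(a)}=1+\sum_{a\in[K]}\frac{(\rho_j(a)-\nu(a))^2}{\nu(a)}\le1+\frac{48K}Z\le1+\frac{2304}{K^2}.\tag{2}$$

Suppose first that $A\sim\rho_1^t$, $B\sim\rho_0^t$ and $C\sim\rho_{-1}^t$. The $3t$ entries of $A-1$, $B$ and $C+1$ are then i.i.d. Sort them in decreasing order, breaking ties at random. Their labels form a uniform word with $t$ copies of each of the letters $A,B,C$.

By MacMahon's (1915) ballot formula, exactly $2(3t)!/(t!\,(t+1)!\,(t+2)!)$ such words have $\#A\ge\#B\ge\#C$ in every prefix. This event has probability
$$\frac2{(t+1)^2(t+2)}\ge(t+1)^{-3}.$$
On it, the $i$-th largest entries satisfy $A_{(i)}-1\ge B_{(i)}\ge C_{(i)}+1$ for all $i$, so $A\succ B\succ C$.

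By (2), the likelihood ratio of this law with respect to $\nu^{3t}$ has second moment at most $e^{6912t/K^2}$. Cauchy–Schwarz gives $(t+1)^{-6}\le p_t\,e^{6912t/K^2}$. ∎

Now consider an ARR of cost $T$ and failure probability $\delta$. If $T>N/12$ we are done. Otherwise put $t=3T$, and draw all grades independently from $\nu$. By averaging, we can fix a seed, and hence a tree, for which the ARR is incorrect with probability at most $\delta$.

Cut the leaves into $J=\lfloor N/(4t)\rfloor\ge N/(8t)$ consecutive intervals of length $4t$, ignoring any remainder. We reveal grades only when they are needed.

**One round.** Condition on everything revealed so far. Take the first interval with no revealed grade, and let $X,Y$ be its two halves. By Lemma 3.1, at most three runs, and thus at most $t$ calls, determine $P(X)$ and $P(Y)$. Perform these runs. Then reveal further grades until exactly $t$ are known in each half.

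Let $X_0,Y_0$ be the revealed samples and $X_1,Y_1$ the unrevealed ones. We can generate the grades by giving each half its own i.i.d. stream and answering each new request with the next entry. Hence $X_0$ and $Y_0$ are independent samples from $\nu^t$, although the calls are adaptive. Given everything revealed, $X_1$ and $Y_1$ are also independent samples from $\nu^t$.

For a sample $B$, let $u(B)=\Pr_A[A\succ B]$ and $l(B)=\Pr_A[B\succ A]$, where $A\sim\nu^t$. Then $\mathbb E[u(B)l(B)]=p_t$ for $B\sim\nu^t$.

If $P(X)\le P(Y)$, the ARR is incorrect whenever $X_1\succ Y_0$ and $X_0\succ Y_1$, since then $X\succ Y$. This has conditional probability $u(Y_0)l(X_0)$. If $P(X)>P(Y)$, the symmetric event has conditional probability $u(X_0)l(Y_0)$.

Both numbers are at least $u(X_0)l(X_0)\,u(Y_0)l(Y_0)$, whose expectation is $p_t^2$. Revealing the rest of the interval therefore exposes an error with probability at least $p_t^2$.

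**Many rounds.** A round reveals new grades in at most $t+1$ intervals. We can thus perform $R=\lceil J/(t+1)\rceil\ge N/(8(t+1)^2)$ rounds, and
$$1-\delta\le(1-p_t^2)^R\le e^{-Rp_t^2}.$$
For $\delta=0$ this is impossible, so $T>N/12$ in that case. For $0<\delta\le1/2$ it gives $Rp_t^2\le2\delta$. By Lemma A.1,
$$N/\delta\le16\,(t+1)^{14}e^{13824\,t/K^2}.$$
Using $\ln(t+1)\le2\ln K+t/K^2$ and $16\le K^3$, we obtain
$$\ln(N/\delta)\le31\ln K+13838\,t/K^2.$$
By hypothesis, $31\ln K\le\frac{31}{32}\ln(N/\delta)$. Hence $T=t/3=\Omega(K^2\ln(N/\delta))$. ∎

### A.2 Proof of the Lower Bound in Theorem 3.2

We may assume that $T\le K^2L^2\ln(1/\delta)\le L^2N^{1/10}$. We may also assume that $L$ exceeds an absolute constant, since otherwise $K$ and $\ln(1/\delta)$ are bounded and $T\ge1$ suffices. Note that $K\le N^{1/20}$. Below, $o(1)$ tends to zero as $L\to\infty$, uniformly in the other parameters.

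Identify a node with its set of leaves, and write $M(S)=P(S)/|S|$.

**Step 1: grades at a real level.** Put $W=K/2$. Let $X$ have density $b(x)=\frac2W\sin^2(\pi x/W)$ on $[0,W]$. Let $Z$ be independent with density $\frac L2e^{-L|z|}$. A *grade at level* $\mu\in[4,28]$ is $\lceil X+Z+\mu\rceil$, clipped to $[K]$. Call its law $\nu_\mu$.

Among at most $N$ draws, all have $|Z|\le1$ with probability at least $1-Ne^{-L}=1-o(1)$. No clipping occurs for such draws, because $K\ge60$.

We claim that, with $\epsilon=|\mu-\mu'|$,
$$\mathrm{KL}(\nu_\mu\|\nu_{\mu'})\le(2+L\epsilon)\,\pi^2\epsilon^2/W^2.\tag{3}$$
Let $p,q$ be the densities of $X+Z+\mu$ and $X+Z+\mu'$. The form of the density of $Z$ gives $p/q\le e^{L\epsilon}$. Convolution does not increase Hellinger distance, so
$$\int(\sqrt p-\sqrt q)^2\le\int\big(\sqrt{b(x)}-\sqrt{b(x-\epsilon)}\big)^2dx\le\epsilon^2\int\big((\sqrt b)'\big)^2=\frac{\pi^2\epsilon^2}{W^2}.$$
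We use the standard comparison (cf. Birgé and Massart, 1998)
$$r\ln r-r+1\le(2+\max\{0,\ln r\})(\sqrt r-1)^2\qquad(r>0).$$
Substituting $r=p/q$ and integrating against $q$ bounds $\mathrm{KL}(p\|q)$ by the right side of (3). Rounding and clipping cannot increase the divergence, so (3) follows.

**Step 2: comparing large sets.** Call a family of numbers in $[0,W]$ *regular* if its empirical distribution function differs from that of $X$ by less than $K^{-3}$ everywhere. Every subinterval of $[0,W]$ of length $1/2$ has $b$-mass at least $1/(3W^3)\ge K^{-3}$. Thus every quantile of a regular family is within $1/2$ of the corresponding quantile of $X$. This gives the following rule.

> **Comparison rule.** Suppose the grades on $S$ and $S'$ have the form $\lceil x_d+z_d\rceil$, and the numbers $x_d$ form a regular family on each set. If $z_d\ge\alpha+2$ on $S$ and $z_d\le\alpha$ on $S'$, then a correct ARR has $M(S)>M(S')$.

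Indeed, couple a uniform $d\in S$ with a uniform $d'\in S'$ through the quantiles of $x$. Then $x_d+z_d\ge x_{d'}+z_{d'}+1$, so $f(d)>f(d')$ and $P(d)>P(d')$. Take expectations.

Consider a family of at least $\sqrt N/8$ numbers in $[0,W]$, of which at most $5T$ are arbitrary and the rest are independent copies of $X$. The arbitrary ones form a fraction $o(K^{-3})$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), the empirical distribution function of $n$ independent draws deviates by more than $\eta$ with probability at most $2e^{-2n\eta^2}$. Taking $\eta=K^{-3}/2$ shows that the family is regular with probability $1-e^{-\Omega(N^{1/5})}$.

**Step 3: a flat input.** Let $S_1,\dots,S_5$ be five of the eight subtrees at depth three. Give their documents independent grades at levels $8,12,16,20,24$, respectively. Use level $16$ in the other three subtrees.

Processing all prefixes of length at most two takes at most $4T$ calls and determines $m_i=M(S_i)$. Call this the *initial phase*. By Steps 1 and 2, $m_1<\dots<m_5$ with probability $1-o(1)$.

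The value $m_3$ lies on one side or the other of $(m_1+m_5)/2$. So at least one of the events
$$0<m_2-m_1\le\tfrac12(m_5-m_1),\qquad 0<m_5-m_4\le\tfrac12(m_5-m_1)\tag{4}$$
has probability at least $2/5$. We treat the first, and let the levels inside $S_2$ rise from $12$ to $28$. For the second, let the levels inside $S_4$ fall from $20$ to $4$, exchange the roles of $S_1$ and $S_5$, and reverse all comparisons.

**Step 4: a hidden path.** Put $R=\lfloor L/4\rfloor$ and $\sigma=16/R$. Choose a path $u_0=S_2,u_1,\dots,u_{2R}$ down the tree by fair coins. Each of its nodes has at least $\sqrt N/8$ leaves. For $d\in S_2$, let $j(d)$ be the largest $j\le2R$ with $d\in u_j$. Put $\mu(j)=12+\sigma\min\{j,R\}$.

Run the initial phase, and then process $u_0,\dots,u_{2R-1}$. This takes at most $5T$ calls and determines every $M(u_h)$. The *record* consists of the seed, the path, and the calls with their answers. We compare two experiments. In both, documents outside $S_2$ keep their levels from Step 3, and repeated calls get the same answer.

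- In the **real experiment**, grades are independent given the path, and $d\in S_2$ has level $\mu(j(d))$. The input is independent of the seed, so the ARR is incorrect with probability at most $\delta$.
- In the **blind experiment**, a new call to $d\in S_2$ made while processing $u_h$ gets a fresh grade at level $\mu(\min\{j(d),h\})$. We use $h=0$ in the initial phase.

The blind initial phase has the same law as in Step 3. Moreover, in the blind experiment, everything up to and including the output at $u_h$ is independent of the coins that choose the path below $u_h$.

For a new call to $d\in S_2$ at stage $h$, the levels in the two experiments differ by at most $\sigma i$, where $i=\max\{0,j(d)-h\}$. By the independence just noted, $\Pr[i\ge r]\le2^{-r}$ in the blind experiment. The chain rule for divergence, (3) and $L\sigma=O(1)$ now give, for the laws of the record,
$$\mathrm{KL}(\text{blind}\,\|\,\text{real})\le5T\sum_{r\ge1}2^{-r}(2+L\sigma r)\frac{\pi^2\sigma^2r^2}{W^2}=O\Big(\frac T{K^2L^2}\Big).\tag{5}$$

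**Step 5: the blind ARR often fails to raise the mass.** Let $E$ be the event that $M(u_h)\le m_1$ for some $h\le2R$, or that $M(u_{2R})\le m_5$. In the blind experiment, condition on an initial phase satisfying the first event in (4).

The two children of $u_h$ have equal size, so their average masses are $M(u_h)\pm\Delta_h$ for some $\Delta_h\ge0$. The sign is chosen by a fair coin after $\Delta_h$ is fixed. Thus $M(u_h)$ is a martingale.

Let $\tau$ be the first $h<2R$ with $M(u_h)-\Delta_h\le m_1$, and let $\tau=2R$ if there is none. Then $M(u_\tau)-m_1$ is positive and has mean $m_2-m_1$. Markov's inequality and (4) give $\Pr[M(u_\tau)>m_5]\le1/2$. Hence
$$\Pr[\tau<2R]+\Pr[\tau=2R,\ M(u_{2R})\le m_5]\ge\tfrac12.$$
When $\tau<2R$, the next coin causes $E$ with probability at least $1/2$. So $E$ has conditional probability at least $1/4$, and $\Pr_{\rm blind}[E]\ge1/10$.

**Step 6: in the real experiment, this is an error.** Call a record *tame* if each recorded grade $f(d)$ can be written as $\lceil x_d+z_d\rceil$ with $x_d\in[0,W]$ and
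$$z_d\le9\text{ on }S_1,\qquad z_d\le25\text{ on }S_5,\qquad z_d\ge11\text{ on }S_2,\qquad z_d\ge27\text{ on }u_{2R}.\tag{6}$$
A blind record is tame if all its draws have $|Z|\le1$ and no call made before stage $R$ lands in $u_{2R}$. The latter fails with probability at most $5T2^{-R}=o(1)$. Thus $E'=E\cap\{\text{tame}\}$ has blind probability at least $1/20$.

In the real experiment, condition on any record in $E'$, and fix a representation of its grades satisfying (6). The uncalled documents are independent, each at its own level. With probability $1-o(1)$, they all have $|Z|\le1$, so (6) holds for them too. By Step 2, with probability $1-o(1)$ the families $(x_d)$ are also regular on each of $S_1,S_5,u_0,\dots,u_{2R}$.

By the comparison rule, a correct ARR would then have $M(u_h)>m_1$ for all $h$, and $M(u_{2R})>m_5$. This contradicts $E$. Hence $\Pr_{\rm real}[E']\le2\delta$.

Finally, applying the data-processing inequality to the indicator of $E'$ gives
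$$\mathrm{KL}(\text{blind}\,\|\,\text{real})\ge\tfrac1{20}\ln\tfrac1{2\delta}-\ln2=\Omega(\ln(1/\delta)),$$
because $\delta\le2^{-L}$. Together with (5), this yields $T=\Omega(K^2L^2\ln(1/\delta))$. ∎

### A.3 Proof of Proposition 5.1

(1) There are at most $2^S$ queries, and $L\le S$. Apply Section 4.2 with $\delta=2^{-S-1}$. Some seed satisfies (1) for every query. It has $\mathrm{poly}(S,K)$ bits, so we can build it into the circuit.

Compute each logit to within $1/(10KL^2)$. The log-sigmoid is 1-Lipschitz, so each $\ln P(d)$ changes by at most $1/(10KL)$. By (1), the order is preserved.

(2) Queries are 3-CNF formulas $\psi$ on $\ell$ variables. Documents are pairs $(b,x)$ with $b\in\{0,1\}$ and $x\in\{0,1\}^\ell$, where $x$ is also read as an integer. If $x$ falsifies $\psi$, give $(b,x)$ the grade $2x+b+2$. If $x$ satisfies $\psi$, give $(0,x)$ the grade $K$ and $(1,x)$ the grade $1$. Let $X,Y$ be the documents with first bit $0,1$, respectively.

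If $\psi$ is unsatisfiable, then $Y\succ X$. If it is satisfiable, we claim that $X\succ Y$. This is immediate if every assignment satisfies $\psi$. Otherwise let $x_1<\dots<x_r$ be the falsifying assignments, and let $x^*$ be a satisfying one. Match

- $(0,x_{i+1})$ with $(1,x_i)$ for $i<r$;
- $(0,x^*)$ with $(1,x_r)$, and $(0,x_1)$ with $(1,x^*)$;
- $(0,x)$ with $(1,x)$ for every other satisfying $x$.

In each pair the document from $X$ has the larger grade. Thus $\psi$ is satisfiable exactly when $P(X)>1/2$.

(3) The forward implication follows from part 2. Conversely, suppose $\mathsf{NP}\subseteq\mathsf{P/poly}$. Then the largest grade $g(v)$ below a prefix $v$ is computable by a circuit of size $\mathrm{poly}(S)$. We use these subtree maxima, as in tree models for beam search (Zhuo et al., 2020).

Give each child $v$ of $u$ probability proportional to $e^{Lg(v)}$. This probability is $e^{-L(g(u)-g(v))}$ times a factor in $[1/2,1]$. Hence $P(d)$ is $e^{-L(g(\mathrm{root})-f(d))}$ times a factor in $[2^{-L},1]$. Since $e^L>2^L$, a larger grade always receives a larger probability. ∎
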